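# Robust Active Preference Elicitation: Exact Complexity and the Threshold of Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the offline elicitation problem of Vayanos, Ye, McElfresh, Dickerson, and Rice, $K$ pairwise comparisons are chosen in advance to optimize the worst-case utility or regret of a later recommendation. They proved that evaluating a questionnaire is NP-hard and gave a mixed-binary linear reformulation of size exponential in $K$. We determine the complexity of the problem. It is $\Sigma_2^p$-complete already with two recommendable items and no prior information. For any constants $\varepsilon>0$ and $c$, it is $\Sigma_2^p$-hard on such instances to tell whether $K$ queries shrink the regret by a factor $K^{1-\varepsilon}$ or no $K^c$ queries shrink it at all. The exponent is sharp, because the best single query is within a factor $2K+1$ of optimal. If the recommendation set is given by mixed-binary constraints, the utility and regret problems are $\Sigma_3^p$-complete and $\Sigma_4^p$-complete, respectively.

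We also give exact reformulations of polynomial size for any fixed number of attributes, provided that responses are consistent or attributes are small integers. Without this proviso, the problem is $\Sigma_2^p$-complete with eight attributes.

## 1. Introduction

An agency that allocates housing or donor organs must choose among policies that trade off several goals. Its officials may be unable to weight these goals, although they can say which of two policies they prefer. As their time is limited, the comparisons put to them should be chosen with the final decision in mind.

Vayanos et al. (2020a) cast this choice as a robust optimization problem. A questionnaire is fixed, an adversary answers it, and an item is recommended against the worst utility vector compatible with the answers. They show that evaluating a given questionnaire is NP-hard (their Theorems 1(b) and 4). They also show that an optimal questionnaire can be found from a mixed-binary linear program (MBLP) with one block for each of the $2^K$ response scenarios (their Theorems 2 and 5). The hardness proofs start from PARTITION, so they leave open pseudo-polynomial algorithms and approximation schemes. They also do not determine how much harder choosing a questionnaire is than evaluating one.

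Our objective is to close the gap between these bounds. The table summarizes the outcome. Here $I$ is the number of items that can be compared, $J$ is the number of attributes, and $\Gamma$ is the inconsistency budget.

| Question | Vayanos et al. (2020a) | This paper |
|---|---|---|
| Evaluation, two items | weakly NP-hard | strongly coNP-complete |
| Selection, two items | not classified | strongly $\Sigma_2^p$-complete |
| Regret ratio, two items, no prior information | no bound | $2K+1$ in polynomial time; $K^{1-\varepsilon}$ is $\Sigma_2^p$-hard |
| Selection, mixed-binary recommendation set | not classified | $\Sigma_3^p$-complete (utility); $\Sigma_4^p$-complete (regret) |
| Scenario blocks, $\Gamma=0$ | $2^K$ | at most $2I^{2(J-1)}$ |
| Scenario blocks, integer attribute differences at most $W$ | $2^K$ | $(2KW+1)^J$ |

Our work adds to two literatures. For preference elicitation, it shows when an exponential formulation is unavoidable and when it can be replaced. For hardness of approximation, it shows that smallest unsatisfiable subformulas are $\Sigma_2^p$-hard to approximate within any polynomial of the optimum.

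**Notation.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$, and $e_j$ is the $j$th unit vector. The class $\Sigma_k^p$ is the $k$th level of the polynomial hierarchy. Deciding Boolean sentences with $k$ alternating quantifier blocks, the first existential, is complete for it. All reductions are polynomial-time many-one reductions.

**Structure of the Paper.** Section 2 discusses earlier work and Section 3 states the model. Sections 4 and 5 treat utility and regret, and Section 6 concludes. Proofs are collected in the E-Companion.

## 2. Review of Related Work

**Decision-Dependent Information Discovery.** Vayanos et al. (2020b) study robust problems in which the decision-maker chooses which parameters to observe. When cost coefficients in a budget polytope are observed exactly, Omer et al. (2024) give compact formulations for tractable nominal problems, and Chen et al. (2026) prove that the problem is NP-complete. We show that observing only the outcomes of comparisons moves the problem up the polynomial hierarchy.

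**Sufficient Data for Decisions.** A related question asks for the fewest exact linear measurements that determine the solution of a linear program. Bennouna et al. (2026) prove NP-hardness under query constraints, and Ye et al. (2026) prove coNP-hardness.

**Robust Optimization and the Polynomial Hierarchy.** Goerigk et al. (2024), Grüne and Wulf (2023), and Poss et al. (2026) classify other multi-stage robust problems. Using such results to exclude compact formulations is standard; see Woeginger (2021).

**Inapproximability at the Second Level.** Umans (1999) introduced the use of dispersers to create gaps in $\Sigma_2^p$ minimization problems; see also Dick and Umans (2009). Their ratios are fractional powers of the instance size, whereas we need an arbitrary power of the optimum. We keep the idea of using an explicit pseudorandom graph, namely the expander of Guruswami et al. (2009). We use it to give each string several possible storage locations, as in cuckoo hashing (Pagh and Rodler 2004).

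**Geometry of Comparisons.** Our approximation guarantee rests on the plank theorem of Ball (1991). Our first formulation uses the classical count of cells in a hyperplane arrangement (Cover 1965), which Jamieson and Nowak (2011) applied to ranking from comparisons.

## 3. Model

We use the model of Vayanos et al. (2020a), in the form with weak inequalities and two possible answers given by their Lemma 1.

### 3.1. Items, Query and Recommendation Sets, and Preferences

Items are vectors in $\mathbb R^J$, and item $x$ has utility $u^\top x$. The unknown vector $u$ lies in a full-dimensional polytope $\mathcal U^0=\{u: Bu\ge b\}$. The choice $\mathcal U^0=[-1,1]^J$ represents the absence of prior information.

The query set $\mathcal Q=\{x^1,\dots,x^I\}$ is listed in the input. The recommendation set $\mathcal R$ is nonempty and, unless stated otherwise, finite. We call it *listed* if its elements are enumerated. We call it *implicit* if it is given as a projection of the solution set of a mixed-binary linear system. All data are rational, and $K$ is written in unary.

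### 3.2. Elicitation through Comparison Queries

Any two items of $\mathcal Q$ may be compared, so a query is a vector in $\mathcal A=\{x^i-x^{i'}:i<i'\}$. A *questionnaire* is a sequence $\iota=(a^1,\dots,a^K)$ of queries. Given a budget $\Gamma\ge0$, the answers $s\in\{-1,1\}^K$ leave the *answer set*
$$
\mathcal U_\Gamma(\iota,s)=\Big\{u\in\mathcal U^0:\ \sum_{\kappa=1}^K(-s_\kappa u^\top a^\kappa)^+\le\Gamma\Big\}.
$$
Queries may be repeated. Our hardness results also hold if repetition is forbidden.

### 3.3. Robust Recommendations

The worst-case utility and regret of a questionnaire are
$$
V(\iota)=\min_s\ \max_{x\in\mathcal R}\ \min_{u\in\mathcal U_\Gamma(\iota,s)}u^\top x,
\qquad
\rho(\iota)=\max_s\ \min_{x\in\mathcal R}\ \max_{u\in\mathcal U_\Gamma(\iota,s)}\ \max_{x'\in\mathcal R}u^\top(x'-x),
$$
where $s$ ranges over the answers with a nonempty answer set. A further query only shrinks the answer sets, so it never worsens either value.

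We call an instance *basic* if $\mathcal U^0=[-1,1]^J$, $\mathcal R=\{e_1,-e_1\}$, and all attributes are integers written in unary. The only decision in a basic instance is whether the user wants more or less of the first attribute.

## 4. Offline Elicitation with the Max-Min Utility Decision Criterion

### 4.1. Problem Formulation & Complexity Analysis

Let $V_K$ be the largest value of $V(\iota)$ over questionnaires with at most $K$ queries. In a basic instance $V_0=-1$, while full knowledge of $u$ would guarantee utility $0$. Our main result is the following.

**Theorem 1.** *Let $\mathcal R$ be listed.*

*(a) Deciding whether $V_K\ge\tau$ is $\Sigma_2^p$-complete, and deciding whether $V(\iota)\ge\tau$ for a given $\iota$ is coNP-complete. Both claims hold for basic instances with any fixed $\Gamma\ge0$.*

*(b) Fix $\Gamma\ge0$, $\varepsilon\in(0,1)$, and an integer $c\ge1$. For basic instances, it is $\Sigma_2^p$-hard to distinguish between*
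$$
\text{(i)}\ \ V_K>-K^{-(1-\varepsilon)}\qquad\text{and}\qquad\text{(ii)}\ \ V_{K^c}=V_0=-1 .
$$

Thus $K$ queries recover almost the whole value of perfect information in case (i), while $K^c$ queries recover none of it in case (ii).

The proof has two steps. We first build a formula that either has $k$ contradictory clauses or has no contradiction among any $k^{c'}$ clauses, where $c'$ is as large as we wish. We then use the fact that the adversary defeats a questionnaire by finding a short line segment that meets all the query hyperplanes. Each clause becomes $O(L)$ hyperplanes, chosen so that any segment of length up to about $L$ that meets them all encodes a satisfying assignment.

By a *reformulation* we mean a maximization MBLP with optimal value $V_K$.

**Corollary 1.**

*(a) Unless $\mathrm{NP}=\mathrm{coNP}$, reformulations cannot be constructed in polynomial time, even for basic instances.*

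*(b) Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an MBLP oracle finds, on all basic instances of type (i), at most $K^c$ queries that improve on asking nothing.*

*(c) If reformulations for listed $\mathcal R$ can be constructed in time $2^{o(K)}$ times a polynomial, then unsatisfiability of $n$-variable 3-CNF formulas can be certified in nondeterministic time $2^{o(n)}$.*

Under the assumption in (b), the column-and-constraint generation algorithm of Vayanos et al. (2020a) needs superpolynomially many iterations, even with tolerance $1/2$. The conclusion of (c) would refute the nondeterministic exponential time hypothesis (Carmosino et al. 2016).

Implicit recommendation sets add one level of difficulty.

**Theorem 2.** *For implicit $\mathcal R$, deciding whether $V_K\ge\tau$ is $\Sigma_3^p$-complete, even if $\mathcal U^0=[-1,1]^J$ and $\Gamma=0$.*

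### 4.2. Exact MBLP Reformulations

The hard instances above have many attributes. We now move the exponential dependence from $K$ to $J$. Throughout, $M$ is a sufficiently large constant of polynomial bit length.

First let $\Gamma=0$. Let $\mathcal S$ consist of the vectors $(\operatorname{sign}u^\top a)_{a\in\mathcal A}$ for those $u\in\mathcal U^0$ that are orthogonal to no query. This set does not depend on the questionnaire. Consider
$$
\begin{array}{ll}
\text{maximize}&\tau\\
\text{subject to}& q\in\{0,1\}^{\mathcal A},\quad \sum_a q_a\le K,\\[2pt]
&\left.\begin{array}{l}
x^\sigma\in\mathcal R,\quad \beta^\sigma\ge0,\quad 0\le\alpha^\sigma\le Mq,\\
B^\top\beta^\sigma+\sum_a\sigma_a\alpha^\sigma_a\,a=x^\sigma,\quad \tau\le b^\top\beta^\sigma
\end{array}\right\}\ \forall\sigma\in\mathcal S.
\end{array}\tag{1}
$$

For general $\Gamma$, the identity $(-st)^+=(|t|-st)/2$ for $s=\pm1$ gives
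$$
\mathcal U_\Gamma(\iota,s)=\Big\{u\in\mathcal U^0:\ \sum_\kappa|u^\top a^\kappa|-u^\top z\le2\Gamma\Big\},\qquad z=\sum_\kappa s_\kappa a^\kappa. \tag{2}
$$
The answers therefore matter only through $z$, which is also the sufficient statistic of logistic regression. Suppose that all queries are integer vectors in $[-W,W]^J$, and let $\mathcal Z_\kappa=\mathbb Z^J\cap[-\kappa W,\kappa W]^J$. With $\kappa$ ranging over $[K]$ and $a$ over $\mathcal A$, consider
$$
\begin{array}{ll}
\text{maximize}&\tau\\
\text{subject to}& q_{\kappa a}\in\{0,1\},\quad\sum_a q_{\kappa a}=1,\quad 0\le r\le 1,\quad r_{0,0}=1,\\
& r_{\kappa,z\pm a}\ge r_{\kappa-1,z}+q_{\kappa a}-1\qquad\forall z\in\mathcal Z_{\kappa-1},\\[2pt]
&\left.\begin{array}{l}
x^z\in\mathcal R,\quad\beta^z\ge0,\quad|\alpha^z_{\kappa a}|\le\mu^z,\quad|\alpha^z_{\kappa a}|\le Mq_{\kappa a},\\
B^\top\beta^z+\mu^z z+\sum_{\kappa,a}\alpha^z_{\kappa a}\,a=x^z,\\
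\tau\le b^\top\beta^z-2\Gamma\mu^z+M(1-r_{K,z})
\end{array}\right\}\ \forall z\in\mathcal Z_K.
\end{array}\tag{3}
$$
As in Vayanos et al. (2020a), each block is the dual of an inner linear program. The change lies in how the blocks are indexed.

**Theorem 3.** *Let $\mathcal R$ be listed or implicit.*

*(a) If $\Gamma=0$, then (1) is a reformulation with at most $2I^{2(J-1)}$ blocks. For fixed $J$, it can be constructed in polynomial time.*

*(b) If all queries are integer vectors in $[-W,W]^J$, then (3) is a reformulation with $(2KW+1)^J$ blocks, for every $\Gamma\ge0$.*

*In both cases, an optimal $q$ specifies an optimal questionnaire.*

For fixed $J$, the problem is thus in NP if $\Gamma=0$ or if the attributes are integers written in unary. It is unlikely to be in NP when both conditions are dropped.

**Theorem 4.** *Deciding whether $V_K\ge\tau$ is $\Sigma_2^p$-complete for $J=8$, $|\mathcal R|=4$, and $\Gamma=1$.*

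## 5. Offline Elicitation with the Min-Max Regret Decision Criterion

### 5.1. Problem Formulation, Complexity Analysis, & MBLP Reformulations

Let $\rho_K$ be the smallest value of $\rho(\iota)$ over questionnaires with at most $K$ queries.

**Theorem 5.**

*(a) For listed $\mathcal R$, deciding whether $\rho_K\le\tau$ is $\Sigma_2^p$-complete, and deciding whether $\rho(\iota)\le\tau$ is coNP-complete. For $\Gamma,\varepsilon,c$ as in Theorem 1, it is $\Sigma_2^p$-hard to distinguish between*
$$
\rho_K<K^{-(1-\varepsilon)}\rho_0\qquad\text{and}\qquad\rho_{K^c}=\rho_0 .
$$
*These claims hold for basic instances. The last one also holds if $\mathcal R$ is replaced by the segment $[-e_1,e_1]$.*

*(b) For implicit $\mathcal R$, deciding whether $\rho_K\le\tau$ is $\Sigma_4^p$-complete, even if $\mathcal U^0=[-1,1]^J$ and $\Gamma=0$.*

*(c) Theorem 4 also holds for regret. For listed $\mathcal R$, so does Theorem 3, with $|\mathcal R|$ copies of the dual variables in each block.*

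For convex $\mathcal R$, Vayanos et al. (2020a, Theorem 1(a)) show that the utility problem is easy, and they note that their argument does not extend to regret. By part (a), the regret problem is hard already for a line segment.

### 5.2. A Matching Approximation Guarantee

**Theorem 6.** *If $|\mathcal R|=2$ and $\mathcal U^0=-\mathcal U^0$, then $\rho_1\le(2K+1)\rho_K$ for all $K\ge1$ and $\Gamma\ge0$.*

The best single query can be found by solving $O(I^2)$ linear programs. On basic instances, the ratio $2K+1$ is therefore attainable in polynomial time, while the ratio $K^{1-\varepsilon}$ is $\Sigma_2^p$-hard. Since $V=-\rho/2$ on these instances, the exponent in Theorem 1(b) is sharp as well.

## 6. Conclusion

We have placed offline robust elicitation at the second, third, or fourth level of the polynomial hierarchy, according to the criterion and the description of the recommendation set. We have also found the exponent of its best approximation ratio on basic instances and given polynomial reformulations for few attributes.

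Our results do not cover the online problem or the special case $\mathcal Q=\mathcal R$. The new formulations are smaller than the original one only when $J$ is small relative to $K$, and we have not tested them numerically.

# E-Companion

## EC.1. Proofs of Statements in Section 4

Theorem 1 requires three lemmas. The first lets every reduction prescribe a list of permitted queries, which we call a *menu*.

**Lemma EC.1.** *Consider a problem with prior set $\mathcal U\subseteq[-1,1]^n$, recommendation set $\mathcal R$, and queries restricted to nonzero vectors $a^1,\dots,a^m$. Put $\Lambda=2\max_j\|a^j\|_1$. Form an instance of the model in Section 3 with prior set $\mathcal U\times[-1,1]$, recommendation set $\mathcal R\times\{0\}$, and*
$$
\mathcal Q=\{(a^j,j\Lambda),\ (0,j\Lambda):j\in[m]\}.
$$
*Under either criterion, a questionnaire $\iota$ in this instance has the value that its subsequence $\iota'$ of queries $\pm(a^j,0)$ has in the restricted problem.*

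*Proof.* Let $s'$ be answers to $\iota'$. For every extension $s$ of $s'$, the answer set of $s$ lies in $\mathcal U_\Gamma(\iota',s')\times[-1,1]$.

Each remaining query has the form $(d,l\Lambda)$, where $l$ is a nonzero integer and $\|d\|_1\le\Lambda$. The answer $\operatorname{sign}l$ is consistent with every point of $\mathcal U\times\{1\}$. Hence one extension has an answer set containing $\mathcal U_\Gamma(\iota',s')\times\{1\}$. The claim follows because the last coordinate does not affect the utility of any recommendation. ∎

The second lemma creates the gap in the number of queries. It uses the following theorem.

**Expander Theorem** (Guruswami et al. 2009, with $\alpha=1$ and error $1/2$). *For $2\le T'\le2^n$, there is a map $h:\{0,1\}^n\times[D]\to[N]$ such that $|h(X\times[D])|\ge D|X|/2$ whenever $|X|\le T'$. Here $D\ge2$ is a power of two, $D=O((n\log T')^2)$, and $N\le(DT')^2$. The map is computable in time polynomial in $n$, uniformly in $T'$.*

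**Lemma EC.2.** *Fix an integer $c\ge1$. Given a 3-CNF formula and an integer $k\ge2$ in unary, it is $\Sigma_2^p$-hard to distinguish between the following cases:*

- *Some set of at most $k$ clauses is unsatisfiable.*
- *Every set of at most $k^c$ clauses is satisfiable.*

*Proof.* We reduce from sentences $\exists w\,\forall y\,\varphi(w,y)$ with $w,y\in\{0,1\}^n$. After adding unused variables, we may assume that $n$ is large and that $\varphi$ has size at most $n$. Let $T$ be a polynomial in $n$, to be fixed below, and take $h$ from the Expander Theorem with $T'=2T\le 2^n$. Strings shorter than $n$ are padded with zeros when given to $h$.

*Construction.* For each level $j\in\{0,\dots,n\}$ and each $p\in[N]$, introduce a register $(j,p)$. Its Boolean variables encode a flag $f_{j,p}$, a string $w_{j,p}\in\{0,1\}^j$, and two seeds $d_{j,p,0},d_{j,p,1}\in[D]$. A register on level $n$ also holds a string $y_p\in\{0,1\}^n$. There are three kinds of constraints.

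- *Root:* $f_{0,1}=1$.
- *Link $(j,p,\beta,p')$,* for $j<n$, $\beta\in\{0,1\}$, and $p,p'\in[N]$: if $f_{j,p}=1$ and $h(w_{j,p}\beta,d_{j,p,\beta})=p'$, then $f_{j+1,p'}=1$ and $w_{j+1,p'}=w_{j,p}\beta$. Here $w\beta$ denotes concatenation.
- *Leaf $p$:* if $f_{n,p}=1$, then $\varphi(w_{n,p},y_p)$ is false.

Express each constraint as a 3-CNF formula by introducing private variables for the gates of a circuit that checks it. Let $g$ bound the number of clauses per constraint.

Since $2T\le2^n$, we have $D=O(n^4)$, $\log N=O(n)$, and $g=n^{O(1)}$, with constants *independent of $T$*. Hence $g(1+nD^2+D)\le n^{c_0}$ for an absolute integer constant $c_0$. Set $k=n^{c_0}$ and $T=k^c$. There are $O(nN^2)$ constraints, so the construction takes polynomial time.

*True sentences.* Let $w^*$ be a witness, with prefixes $w^*_{\le j}$. Put $P_0=\{1\}$ and $P_j=\{h(w^*_{\le j},d):d\in[D]\}$ for $j\ge1$. Select the root, the links $(j,p,w^*_{j+1},p')$ with $p\in P_j$ and $p'\in P_{j+1}$, and the leaves in $P_n$. These contain at most $k$ clauses.

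Suppose that they are all satisfied. By induction on $j$, some flagged register $(j,p)$ with $p\in P_j$ holds $w^*_{\le j}$: whatever seed it contains, the corresponding link has been selected. On level $n$, the leaf constraint then contradicts the choice of $w^*$.

*False sentences.* Every $w$ now has a string $y(w)$ that falsifies $\varphi$. Any $T$ clauses belong to at most $T$ constraints, which we call selected. We satisfy them level by level, maintaining that each level has at most $T$ flagged registers and that these hold distinct strings. On level $0$, flag only $(0,1)$.

Given level $j$, let $X$ be the set of one-bit extensions of the strings in its flagged registers. Then $|X|\le2T$. By expansion and Hall's theorem, there are seeds $d(v)$, $v\in X$, for which the locations $h(v,d(v))$ are distinct.

For each flagged $(j,p)$ and each $\beta$, put $v=w_{j,p}\beta$, $d_{j,p,\beta}=d(v)$, and $p'=h(v,d(v))$. If the link $(j,p,\beta,p')$ is selected, flag $(j+1,p')$ and store $v$ there. Flag no other register on level $j+1$. The locations are distinct, so no conflict arises. Each new flag is due to a different selected link, so there are at most $T$ of them. All selected links leaving level $j$ now hold.

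Finally, put $y_p=y(w_{n,p})$ in the flagged registers on level $n$. Fill the unspecified strings and seeds arbitrarily, and give the gate variables their computed values. This satisfies every selected constraint. ∎

In a basic instance, every answer set $P$ is convex and contains $0$. Put
$$
\theta(P)=\min\Big\{\max_{u\in P}u_1,\ \max_{u\in P}(-u_1)\Big\},\qquad\theta(\iota)=\max_s\theta(\mathcal U_\Gamma(\iota,s)).
$$
Comparing the two possible recommendations gives
$$
V(\iota)=-\theta(\iota),\qquad\rho(\iota)=2\theta(\iota).\tag{EC.1}
$$
The third lemma turns clauses into queries.

**Lemma EC.3.** *Fix $\Gamma\ge0$ and let $\gamma=\lceil20(3+2\Gamma)\rceil$. Given a 3-CNF formula and an integer $L\ge1$ in unary, one can construct in polynomial time a set $\mathcal A_C$ of at most $54\gamma L$ nonzero integer vectors for each clause $C$. Their entries are $O(L)$, and for the cube prior and $\mathcal R=\{\pm e_1\}$ the following hold.*

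*(a) If $\mathcal G$ is a satisfiable set of clauses and $\iota$ uses only queries from $\bigcup_{C\in\mathcal G}\mathcal A_C$, then $\theta(\iota)=1$.*

*(b) If $\mathcal G$ is unsatisfiable and $\iota$ contains all these queries, then $\theta(\iota)<1/L$.*

*Proof.* Truth values are written as $\pm1$. By repeating literals, we may assume that each clause has three. The $j$th literal of $C$ asserts that variable $i(C,j)$ has value $\sigma(C,j)$.

Let $z$ have a coordinate $t$, a coordinate $v_i$ for each variable, and coordinates $y_{C,1},y_{C,2}$ for each clause. Define $y_{C,3}=t-y_{C,1}-y_{C,2}$. We identify an affine function $a(z)$ with the vector $a$ for which $a(z)=a^\top(1,z)$.

Put $H=\gamma L$. The *fan* of a pair $(f,g)$ of affine functions consists of $Hf+lg$ and $Hg+lf$ for all integers $l$ with $|l|\le H$. Let $\mathcal A_C$ be the union of the fans of the nine pairs
$$
(t,\ y_{C,j}),\qquad(y_{C,j},\ v_{i(C,j)}-\sigma(C,j)),\qquad(2t-1,\ v_{i(C,j)}),\qquad j=1,2,3.\tag{EC.2}
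$$
Then $|\mathcal A_C|\le18(2H+1)\le54\gamma L$. The two functions in each pair are linearly independent, so no vector is zero.

*(a)* Let $\xi$ satisfy $\mathcal G$. Choose a true literal in each clause of $\mathcal G$, and any literal in each other clause. Define a segment $z(\lambda)$, $\lambda\in[0,1]$, by
$$
t=\lambda,\qquad v_i=\xi_i(1-2\lambda),\qquad y_{C,j}=\begin{cases}\lambda&\text{if literal $j$ of $C$ is chosen,}\\0&\text{otherwise.}\end{cases}
$$
This agrees with the definition of $y_{C,3}$.

For $C\in\mathcal G$, each pair in (EC.2) has a common zero on the segment. Pairs of the first kind vanish at $\lambda=0$, and pairs of the third kind at $\lambda=1/2$. A pair of the second kind vanishes at $\lambda=0$ if its literal is chosen. Otherwise $y_{C,j}$ is identically zero, and $v_{i(C,j)}=\sigma(C,j)$ at one endpoint.

Every query $a$ in $\iota$ therefore satisfies $a(z(0))\,a(z(1))\le0$. The points $u=(1,z(0))$ and $u'=-(1,z(1))$ lie in the cube and satisfy $(u^\top a)(u'^\top a)\ge0$ for all these queries. They thus belong to a common answer set, and $\theta(\iota)=1$.

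*(b)* Suppose that $\theta(P)\ge1/L$ for an answer set $P$. Since $P$ is convex and contains $0$, it contains points $(1,z^0)/L$ and $-(1,z^1)/L$, where $\|z^0\|_\infty,\|z^1\|_\infty\le L$. A query $a$ with answer $s$ satisfies $s\,a(z^0)\ge-\Gamma L$ and $s\,a(z^1)\le\Gamma L$. By continuity,
$$
|a|\le\Gamma L\ \text{ at some point of the segment }Z=[z^0,z^1].\tag{EC.3}
$$

Let $\eta=1/20$. We claim that for each pair $(f,g)$ belonging to a clause of $\mathcal G$, some point of $Z$ has $|f|,|g|\le\eta$.

Both functions are bounded by $3L$ in absolute value on $Z$. Let $\Delta f,\Delta g$ be their increments along $Z$. The fan is symmetric, so we may assume $|\Delta g|\le|\Delta f|\le6L$. Let $l$ be an integer nearest to $-H\Delta g/\Delta f$, with $l=0$ if $\Delta f=0$. Then $|l|\le H$, and $Hg+lf$ varies by at most $3L$ on $Z$. By (EC.3), $|Hg+lf|\le(3+\Gamma)L$ on all of $Z$. Applying (EC.3) to $Hf$ gives a point with $H|f|\le\Gamma L$. At that point $H|g|\le(3+2\Gamma)L$, which proves the claim.

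The set $\mathcal G$ is nonempty. Pairs of the first and third kind give points of $Z$ with $|t|\le\eta$ and with $t\ge(1-\eta)/2$. Hence $t$ is not constant on $Z$, and every coordinate is an affine function of $t$ there.

For $C\in\mathcal G$, the slopes of $y_{C,1},y_{C,2},y_{C,3}$ sum to one. Mark a literal $j$ whose slope is at least $1/3$. The points supplied by its first two pairs both have $|y_{C,j}|\le\eta$, so their values of $t$ differ by at most $6\eta$. The second point therefore satisfies
$$
|t|\le7\eta,\qquad|v_{i(C,j)}-\sigma(C,j)|\le\eta .
$$

Suppose that both literals of a variable $i$ are marked. Then $v_i\ge1-\eta$ at one point with $|t|\le7\eta$, and $v_i\le-1+\eta$ at another. As $v_i$ is affine, every point of $Z$ with $|v_i|\le\eta$ lies between these two. But the third pair supplies such a point with $t\ge(1-\eta)/2>7\eta$, which is impossible.

The marked literals are thus consistent. They satisfy $\mathcal G$, a contradiction. ∎

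**Proof of Theorem 1.** *(b)* Put $m=\lceil1/\varepsilon\rceil$ and $c'=\lceil mc(1+\log_2(54\gamma))\rceil$. Take a formula and an integer $k$ from Lemma EC.2 with exponent $c'$. Set
$$
L=(54\gamma k)^{m-1},\qquad K=(54\gamma k)^m .
$$
Then $L\ge K^{1-\varepsilon}$ and, since $k\ge2$, also $K^c\le k^{c'}$. Use $\bigcup_C\mathcal A_C$ from Lemma EC.3 as the menu.

If some set of at most $k$ clauses is unsatisfiable, its sets $\mathcal A_C$ contain at most $54\gamma Lk=K$ queries in total. Lemma EC.3(b) and (EC.1) give $V_K>-1/L$, which implies (i).

In the other case, any $K^c$ queries are covered by the sets $\mathcal A_C$ of at most $k^{c'}$ clauses. These clauses are satisfiable, so Lemma EC.3(a) gives (ii).

Finally, Lemma EC.1 converts the menu problem into a basic instance of polynomial size with the same optimal values.

*(a)* For given $\iota$ and $s$, the best guaranteed utility is found by solving $|\mathcal R|$ linear programs. This proves membership in coNP and in $\Sigma_2^p$, respectively. Part (b) gives $\Sigma_2^p$-hardness, with $\tau=-1/2$. For coNP-hardness, apply Lemmas EC.3 and EC.1 to any 3-CNF formula with $L=2$, and let $\iota$ contain the whole menu. Then $V(\iota)\ge-1/2$ exactly when the formula is unsatisfiable. ∎

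The following observation is used in the next two proofs and in Section EC.2.

**Observation EC.1.** *Let the prior set be the cube, let $\Gamma=0$, and let the menu consist of unit vectors. If $S$ is the set of coordinates asked, it suffices to consider the answer sets*
$$
P(S,s)=\{u\in[-1,1]^J:s_ju_j\ge0\ \ \forall j\in S\},\qquad s\in\{\pm1\}^S .
$$
*Say that $g\in\{-1,0,1\}^J$ matches $(S,s)$ if its support lies in $S$ and it agrees with $s$ on its support. Then $\min_{u\in P(S,s)}u^\top g$ is $0$ if $g$ matches, and at most $-1$ otherwise.*

*Proof.* Conflicting answers to a repeated query give a subset of some $P(S,s)$. Over $P(S,s)$, each nonzero coordinate of $g$ contributes $0$ to the minimum if it is asked and agrees with $s$, and $-1$ otherwise. ∎

**Proof of Corollary 1.** *(a)* Deciding whether a maximization MBLP reaches a given value is in NP. A polynomial-time construction would give $\Sigma_2^p\subseteq\mathrm{NP}$.

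*(b)* Run the algorithm for its allotted time. Use an NP oracle to check whether it returned a questionnaire with at most $K^c$ queries and value greater than $-1$. This distinguishes (i) from (ii) in $\mathrm P^{\mathrm{NP}}$.

*(c)* Take a 3-CNF formula on $n$ variables without tautological clauses. For each clause, put into $\mathcal R$ the vector in $\{-1,0,1\}^n$ that assigns the falsifying values to the variables of the clause and is zero elsewhere. Use the cube, the menu $e_1,\dots,e_n$, $\Gamma=0$, and $K=n$. By Observation EC.1 and Lemma EC.1, $V_K\ge0$ exactly when every assignment falsifies a clause. A solution of the reformulation with nonnegative value certifies this. If one exists, there is one of size polynomial in that of the reformulation. ∎

**Proof of Theorem 2.** Fixing the binary variables in the description of $\mathcal R$ leaves a polyhedron whose projection is finite, and hence has at most one point. Every element of $\mathcal R$ therefore has polynomial bit length and a short membership certificate. The condition $V_K\ge\tau$ has the form $\exists\iota\,\forall s\,\exists x\in\mathcal R$, followed by a linear programming test. It is thus in $\Sigma_3^p$.

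For hardness, take a sentence $\exists w\,\forall y\,\exists z\,\varphi(w,y,z)$ with $w,y\in\{0,1\}^n$. Use coordinates $(i,0),(i,1),(i,2)$ for $i\in[n]$, and put
$$
S_w=\{(i,w_i),(i,2):i\in[n]\}.
$$
Let $G$ be the set of vectors in $\{-1,0,1\}^{3n}$ whose support equals some $S_w$. A vector $g\in G$ determines this string $w(g)$, and also a string $y(g)$ through $y_i(g)=(1+g_{i,2})/2$.

Let $\mathcal R$ consist of those $g\in G$ for which $\exists z\,\varphi(w(g),y(g),z)$ holds. To make it nonempty, add the unit vector of one extra coordinate. Encoding the gates of $\varphi$ by binary variables gives an implicit description of polynomial size. The menu consists of the first $3n$ unit vectors, and $K=2n$.

By Observation EC.1, $V_K\ge0$ exactly when there is a set $S$ with $|S|\le2n$ such that every $(S,s)$ is matched by an element of $\mathcal R$. The extra item never matches. Every $g\in G$ has $2n$ nonzero entries, so a match forces $S=S_w$ for some $w$. For this $S$, each $s$ is matched by exactly one $g\in G$, and $y(g)$ takes all values as $s$ varies. Hence $V_K\ge0$ exactly when the sentence is true. Lemma EC.1 completes the reduction. ∎

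**Proof of Theorem 3.** *(a)* An arrangement of $m$ hyperplanes through the origin of $\mathbb R^J$ has at most $2\sum_{j<J}\binom{m-1}{j}\le2m^{J-1}$ cells (Cover 1965). Since $|\mathcal A|\le I^2$, this bounds $|\mathcal S|$. To enumerate $\mathcal S$, insert the hyperplanes one at a time and test both extensions of each current sign vector by linear programming.

Fix a questionnaire $\iota$, let $q$ indicate its queries, and put
$$
P_\sigma=\{u\in\mathcal U^0:\sigma_au^\top a\ge0\text{ whenever }q_a=1\},\qquad\sigma\in\mathcal S.
$$
Each $P_\sigma$ is a nonempty answer set.

Conversely, let $P$ be a nonempty answer set, and let $p$ be a point of its relative interior. As $\mathcal U^0$ is full-dimensional, it contains points arbitrarily close to $p$ that are orthogonal to no query. Let $\sigma$ be the sign vector of a sufficiently close one. If an asked query has $p^\top a\ne0$, its answer is $\sigma_a$. If $p^\top a=0$, then $u^\top a$ vanishes on $P$, because it has one sign on $P$ and is zero at a relative interior point. Thus $P\subseteq P_\sigma$, and
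$$
V(\iota)=\min_{\sigma\in\mathcal S}\ \max_{x\in\mathcal R}\ \min_{u\in P_\sigma}u^\top x .
$$
Block $\sigma$ of (1) is the dual of the innermost problem, with $x^\sigma$ chosen separately for each $\sigma$. These duals have optimal solutions of polynomial bit length, so a suitable $M$ does not change their values.

*(b)* Fix $q$, and hence $\iota$. The dual of minimizing $u^\top x$ over the set (2) is
$$
\max\Big\{b^\top\beta-2\Gamma\mu:\ \beta\ge0,\ \ |\alpha_\kappa|\le\mu\ \ \forall\kappa,\ \ B^\top\beta+\mu z+\sum_\kappa\alpha_\kappa a^\kappa=x\Big\}.
$$
It is feasible with $\mu=0$ and $\alpha=0$, because $\mathcal U^0$ is nonempty and bounded. Its value therefore equals the primal value, which is $+\infty$ if the set is empty.

Call $z$ *reachable at step $\kappa$* if it is a signed sum of $a^1,\dots,a^\kappa$. By induction, every feasible solution of (3) has $r_{\kappa,z}=1$ for all such $z$. Weak duality then gives $\tau\le V(\iota)$.

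Conversely, let $r$ indicate reachability and set $\tau=V(\iota)$. For each $z$ reachable at step $K$, choose a best recommendation and a dual solution of value at least $\tau$. For every other $z$, choose any recommendation and any dual feasible solution. All these can be chosen with polynomial bit length, so they satisfy (3) for a suitable $M$. ∎

**Proof of Theorem 4.** Membership follows from Theorem 1. Berman et al. (2002) prove that the following problem is $\Sigma_2^p$-complete: given nonnegative integer vectors $\alpha,\beta$ and an integer $t$, is there a binary vector $w$ such that $\alpha^\top w+\beta^\top y\ne t$ for all binary vectors $y$? Let $E$ be the sum of all entries of $\alpha$ and $\beta$. We may assume that $0\le t\le E$ and that $\alpha$ has at least one entry.

*Step 1: a selection problem.* Form $n\ge2$ groups of *options*, each option being a triple $(c,p,q)$.

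- For each $\alpha_i$, an *in-group* contains $(c,\,c,\,E+1)$ for $c\in\{0,\alpha_i\}$.
- For each $\alpha_i$, an *out-group* contains $(c,\,E+1,\,c)$ for $c\in\{0,\alpha_i\}$.
- For each $\beta_j$, a *free group* contains only $(\beta_j,\beta_j,\beta_j)$.

Let $N=n(E+1)+1$. Give an option of group $g\in[n]$ the tag $\ell=N^g+c$, and put $T=\sum_gN^g+E$. All tags lie strictly between $0$ and $T$. We write $\ell(S)$, $c(S)$, $p(S)$, and $q(S)$ for sums over a multiset $S$ of options.

Call $S$ *admissible* if $|S|=n$ and $\ell(S)=T$. By uniqueness of base-$N$ expansions, this means that $S$ has one option from each group and $c(S)=E$. Its options from the in-groups have $c=\alpha_iw_i$ for some binary $w$. Every $w$ arises in this way, by taking $c=\alpha_i(1-w_i)$ in the out-groups.

Call a split $S=S^+\sqcup S^-$ *feasible* if $p(S^+)\le t$ and $q(S^-)\le E-t$. For admissible $S$, a split is feasible exactly when the options from in-groups lie in $S^+$, those from out-groups lie in $S^-$, and $c(S^+)=t$. The given instance is therefore positive exactly when some admissible multiset has no feasible split.

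*Step 2: the elicitation instance.* Use the prior set $\{u\in\mathbb R^7_+:\sum_ju_j\le1\}$, with $\Gamma=1$ and $K=n+1$. The menu contains a *mode query* $(-2,2,0,0,0,0,0)$ and, for each option, the vector
$$
\Big(0,\ 0,\ -\frac{\ell}{T-\frac12},\ -\frac{T-\ell}{(n-1)T-\frac12},\ 2,\ -\frac{p}{t+\frac12},\ \frac{q}{E-t+\frac12}\Big).
$$
The four recommendations are $-\sum_{j\in F_k}e_j$, where
$$
F_1=\{1,3,4\},\quad F_2=\{1,5\},\quad F_3=\{2,6\},\quad F_4=\{2,7\}.
$$

Every answer set is compact and contains $0$. Recommendation $k$ guarantees more than $-1$ exactly when the answer set misses the face $\operatorname{conv}\{e_j:j\in F_k\}$. No query takes both signs on such a face, so the total inconsistency is linear there. The answer set thus misses the face exactly when it excludes all the vertices of that face.

Let $S^+$ and $S^-$ be the multisets of options answered $+1$ and $-1$. The vertices are excluded under the following conditions.

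| Vertex | Excluded exactly when |
|---|---|
| $e_1$ | some mode query is answered $+1$ |
| $e_2$ | some mode query is answered $-1$ |
| $e_3$ | $\ell(S^+)\ge T$ |
| $e_4$ | $\lvert S^+\rvert T-\ell(S^+)\ge(n-1)T$ |
| $e_5$ | $S^-\ne\emptyset$ |
| $e_6$ | $p(S^+)>t$ |
| $e_7$ | $q(S^-)>E-t$ |

Suppose that $V(\iota)>-1$. Then $\iota$ contains a mode query, and hence a multiset $S$ of at most $n$ options. When all answers are $+1$, only the face of $F_1$ can be missed. The conditions for $e_3$ and $e_4$ then force $|S|=n$ and $\ell(S)=T$. When the mode query is answered $-1$, the face of $F_3$ or $F_4$ must be missed, whatever the other answers are. So $S$ is admissible and has no feasible split.

Conversely, take such an $S$ together with one mode query. If the latter is answered $+1$, the face of $F_1$ is missed when $S^-=\emptyset$, and that of $F_2$ otherwise. If it is answered $-1$, the face of $F_3$ or $F_4$ is missed.

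Thus $V_K>-1$ exactly for positive instances. As $V_K$ is the value of a linear program of polynomial size, this is equivalent to $V_K\ge-1+2^{-\pi}$, where $\pi$ is a suitable polynomial in the input length. Lemma EC.1 adds the eighth attribute. ∎

## EC.2. Proofs of Statements in Section 5

**Proof of Theorem 5.** *(a)* For given $\iota$ and $s$, the regret is found by solving $|\mathcal R|^2$ linear programs, which proves both membership claims. Hardness for basic instances follows from Theorem 1 and (EC.1).

Now let $\mathcal R=[-e_1,e_1]$. If $u_1$ ranges over $[-\alpha,\beta]$ on an answer set, the regret on that set is
$$
\min_{x\in[-1,1]}\max\{\beta(1-x),\ \alpha(1+x)\}.
$$
This is at most $2\min\{\alpha,\beta\}$, and it equals $\rho_0=1$ when $\alpha=\beta=1$. Apply the reduction of Theorem 1(b) with $\varepsilon/2$ in place of $\varepsilon$. Its choice of $K$ satisfies $K^{\varepsilon/2}\ge2$, which absorbs the factor $2$.

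*(b)* The condition $\rho_K\le\tau$ has the form $\exists\iota\,\forall s\,\exists x\in\mathcal R\,\forall x'\in\mathcal R$, followed by a linear programming test. It is thus in $\Sigma_4^p$.

For hardness, take a sentence $\exists w\,\forall y\,\exists z\,\forall z'\,\varphi$ with $w,y,z\in\{0,1\}^n$. Call $(w,y,z)$ *bad* if some $z'$ falsifies $\varphi$. We may assume that a bad triple exists, by conjoining $\varphi$ with a new variable in the block $z$ and padding the other blocks. Let $\chi(w,y,z)\in\{\pm1\}^{3n}$ be the sign encoding of a triple.

Take $G$ from the proof of Theorem 2, put $\Lambda=6n$ and $\Omega=6n^2+6n$, and let $\mathcal R=\mathcal R_1\cup\mathcal R_2$, where
$$
\begin{aligned}
\mathcal R_1&=\{(\Lambda g,\ \chi(w(g),y(g),z),\ 0):g\in G,\ z\in\{0,1\}^n\},\\
\mathcal R_2&=\{(\Lambda g,\ -\chi(\zeta),\ \pm\Omega):g\in G,\ \zeta\text{ bad}\}.
\end{aligned}
$$
This set again has an implicit description of polynomial size. The menu consists of the unit vectors of the first block. Set $K=2n$ and $\tau=\Omega+\Lambda n+6n-1=2\Omega-1$.

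Fix $(S,s)$ as in Observation EC.1. For $g\in G$, let $\delta(g)$ be the maximum of $u^\top(g'-g)$ over $g'\in G$ and over the projection of $P(S,s)$ onto the first block. This maximum is a sum of separate terms.

- Coordinate $(i,2)$ contributes $0$ if it is asked and $g$ agrees with its answer, and $2$ otherwise.
- The pair $(i,0),(i,1)$ contributes $1$ if the nonzero coordinate of $g$ in this pair is asked and agrees with its answer, and $2$ otherwise.

Hence $\delta(g)=n$ if $g$ matches $(S,s)$, and $\delta(g)\ge n+1$ otherwise.

An item of $\mathcal R_2$ has regret at least $2\Omega>\tau$, as one sees by reversing its last coordinate. Now consider an item $(\Lambda g,\chi(\zeta),0)$ of $\mathcal R_1$. Competitors in $\mathcal R_1$ cause regret at most $\Lambda\delta(g)+6n$. The worst competitor therefore lies in $\mathcal R_2$, and the regret is
$$
\Omega+\Lambda\delta(g)+\max_{\zeta'\text{ bad}}\|\chi(\zeta')+\chi(\zeta)\|_1 .
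$$
The last term is an integer between $0$ and $6n$, and it equals $6n$ exactly when $\zeta$ is bad. So the regret is at most $\tau$ exactly when $g$ matches $(S,s)$ and $\zeta$ is not bad.

As in the proof of Theorem 2, matching forces $S=S_w$ for some $w$, and the answers then range over all $y$. Thus $\rho_K\le\tau$ exactly when the sentence is true. Lemma EC.1 completes the reduction.

*(c)* In the instance of Theorem 4, recommendation $k$ has regret $\sum_{j\in F_k}u_j-\min_{k'}\sum_{j\in F_{k'}}u_j$ at $u$. This is less than $1$ off the face of $F_k$. It equals $1$ on that face, because some $F_{k'}$ is disjoint from $F_k$. Hence $\rho_K<1$ exactly when $V_K>-1$, and the same reduction applies.

For the formulations, note that
$$
-\rho(\iota)=\min_s\ \max_{x\in\mathcal R}\ \min_{x'\in\mathcal R}\ \min_{u\in\mathcal U_\Gamma(\iota,s)}u^\top(x-x').
$$
In each block of (1) or (3), keep one recommendation $x$. Copy the dual variables and their constraints for each $x'\in\mathcal R$, with right-hand side $x-x'$. The proof of Theorem 3 shows that the resulting program has optimal value $-\rho_K$. ∎

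The last proof uses the following special case of a theorem of Ball.

**Plank Theorem** (Ball 1991). *If $\phi_1,\dots,\phi_K$ are linear functionals of norm one on a finite-dimensional real normed space, then its unit ball contains a point $h$ with $|\phi_\kappa(h)|\ge1/K$ for all $\kappa$.*

**Proof of Theorem 6.** Let $d$ be the difference of the two recommendations. Every answer set $P$ contains $0$, so its regret is $\min\{\max_Pu^\top d,\ \max_P(-u^\top d)\}$. Put $\delta=\rho_1$. We may assume $\delta>0$. Fix $\iota=(a^1,\dots,a^K)$.

Asked alone, the query $a^\kappa$ has regret at least $\delta$. There are thus an answer $s$ and points $u,u'\in\mathcal U^0$ with
$$
u^\top d\ge\delta,\qquad u'^\top d\le-\delta,\qquad s\,u^\top a^\kappa\ge-\Gamma,\qquad s\,u'^\top a^\kappa\ge-\Gamma .
$$
The segment from $u$ to $-u'$ lies in $\mathcal U^0$ and contains a point $w$ with $|w^\top a^\kappa|\le\Gamma$ and $w^\top d\ge\delta$. Scaling this point toward the origin gives $w^\kappa\in\mathcal U^0$ with
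$$
(w^\kappa)^\top d=\delta,\qquad|(w^\kappa)^\top a^\kappa|\le\Gamma .
$$

The set $\mathcal B=\mathcal U^0\cap d^\perp$ is the unit ball of a norm on $d^\perp$. Let $m_\kappa=\max_{h\in\mathcal B}h^\top a^\kappa$. Since $(w^1-w^\kappa)/2\in\mathcal B$, we have
$$
|(w^1)^\top a^\kappa|\le2m_\kappa+\Gamma .
$$
Apply the Plank Theorem to the functionals $a^\kappa/m_\kappa$ with $m_\kappa>0$, taking $h=0$ if there are none. This gives $h\in\mathcal B$ with $|h^\top a^\kappa|\ge m_\kappa/K$ for all $\kappa$. Choose signs $s_\kappa$ with $s_\kappa h^\top a^\kappa=|h^\top a^\kappa|$, and put
$$
u^\pm=\frac{2Kh\pm w^1}{2K+1}\in\mathcal U^0 .
$$
For every $\kappa$,
$$
s_\kappa(u^\pm)^\top a^\kappa\ \ge\ \frac{2m_\kappa-(2m_\kappa+\Gamma)}{2K+1}\ =\ -\frac{\Gamma}{2K+1}.
$$
Each of the two points therefore has total inconsistency at most $K\Gamma/(2K+1)\le\Gamma$, so both lie in $\mathcal U_\Gamma(\iota,s)$. As $(u^\pm)^\top d=\pm\delta/(2K+1)$, we conclude that $\rho(\iota)\ge\rho_1/(2K+1)$. ∎
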